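# Cube-Root-Time Randomized Algorithms for the GAP Recurrence with at Most Cubic Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GAP recurrence computes edit distance under arbitrary gap costs, and evaluating it directly takes $O(n^3)$ work. Galil and Park solved it in $O(\sqrt n\log n)$ parallel time with $O(n^4)$ work. Tang obtained $O(n^3)$ work with $O(n^{3/4}\log n)$ time. We give a randomized algorithm with $O(n^3)$ work, $n^{1/3+o(1)}$ time and $O(n^{8/3})$ space. It accepts arbitrary real costs, which it only adds, subtracts and compares. Its output is always correct, and its bounds hold with high probability. The algorithm replaces the closure of a block by the distances to and from a few sampled cells. Using a recent subcubic min-plus product as a black box, we also obtain $O(n^{1/3-\varepsilon})$ time together with $O(n^{3-\varepsilon})$ work, for a small constant $\varepsilon>0$. We do not know whether these bounds can be achieved deterministically.

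## I. Introduction

A dynamic programming (DP) recurrence prescribes an order in which to fill a table, and following this order takes at least linear parallel time. To be faster, an algorithm must do useful work on a block of the table before the values entering the block are known.

The closure method of Galil and Park [1] does so by precomputing shortest paths between all pairs of cells in each block. For the GAP problem it uses $O(n^4)$ work. Tang [2] confined the method to small subproblems and scheduled them by nested dataflow. This brought the work down to $O(n^3)$, with $O(n^{3/4}\log n)$ time. We know of no faster published algorithm with cubic work for real costs.

For polynomially bounded integer costs, a better bound follows from Hoppenworth, Li, Mahabadi and Tarnawski [3, Theorem 4]. On a digraph with $N$ vertices, $m$ edges and nonnegative lengths of this kind, they compute single-source shortest paths with high probability in $\tilde O(m)$ work and $(N^\omega/m)^{1/(2\omega-2)}N^{o(1)}$ time. Here $\omega$ is the matrix multiplication exponent. For GAP we have $N=n^2$ and $m=\Theta(n^3)$. The time is then $n^{3/5+o(1)}$ with $\omega\le 9/4$ [4], and would be $n^{1/2+o(1)}$ if $\omega=2$.

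**Problems:** All costs below are real numbers that can be evaluated in $O(1)$ time without memory access.

P1. In the *1D problem*, $D[0]$ is given and we compute
$$D[j]=\min_{0\le i<j}\{D[i]+w(i,j)\},\qquad 1\le j\le n. \tag{1}$$

P2. In the *GAP problem*, $D[0,0]=0$ and every other entry is
$$D[i,j]=\min\begin{cases}D[i-1,j-1]+s_{ij}\\ \min_{0\le q<j}\{D[i,q]+w(q,j)\}\\ \min_{0\le p<i}\{D[p,j]+w'(p,i)\},\end{cases} \tag{2}$$
where terms outside the table are omitted. Both dimensions are $\Theta(n)$. Appending rows and columns changes no existing entry, so we assume that the table is $n\times n$, with $n$ a sufficiently large power of two.

**Our Results (Table 1):** All three algorithms are Las Vegas and compute the whole table.

1. The 1D problem takes $n^{o(1)}$ time with $O(n^2)$ work (Theorem 1). This is a by-product of the tools that we need for GAP.
2. The GAP problem:
   - (a) Our main result is $n^{1/3+o(1)}$ time with $O(n^3)$ work and $O(n^{8/3})$ space. For cache lines of size $B\le n$, the cache bound is $O(n^3/B)$ (Theorem 2). At the price of randomization, this improves the time and space of Tang's theorem and keeps its work and cache bounds. It uses no fast matrix multiplication.
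   - (b) With the min-plus product of [5], we get $O(n^{1/3-\varepsilon})$ time and $O(n^{3-\varepsilon})$ work for $\varepsilon=1/16000$ (Theorem 3).

| Algorithm | Work | Time | Space | Cache |
|---|---|---|---|---|
| 1D, Galil–Park [1] | $O(n^2)$ | $O(\sqrt n\log n)$ | $O(n^2)$ | $O(n^2/B)$ |
| **1D, Theorem 1**† | $O(n^2)$ | $n^{o(1)}$ | – | – |
| GAP, Galil–Park [1] | $O(n^4)$ | $O(\sqrt n\log n)$ | $O(n^4)$ | $O(n^4/B)$ |
| GAP, Tang [2] | $O(n^3)$ | $O(n^{3/4}\log n)$ | $O(n^3)$ | $O(n^3/B)$ |
| GAP, via [3]†‡ | $\tilde O(n^3)$ | $n^{3/5+o(1)}$ | – | – |
| **GAP, Theorem 2**† | $O(n^3)$ | $n^{1/3+o(1)}$ | $O(n^{8/3})$ | $O(n^3/B)$ |
| **GAP, Theorem 3**† | $O(n^{3-\varepsilon})$ | $O(n^{1/3-\varepsilon})$ | – | – |

*Table 1. † Randomized. ‡ Polynomially bounded integer costs only. A dash means that no bound is claimed.*

## II. Theoretical Models

**Parallel Model:** We use the work-time model on a CREW PRAM with random choices. Reals are only added, subtracted and compared. Space is the total memory used by the parallel execution.

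Throughout, $\ell=\lceil\log^2 n\rceil$, and $\tilde O$ hides powers of $\log n$. The symbol $\Lambda$ denotes a factor
$$2^{O(\sqrt{\log n\,\log\log n})}=n^{o(1)},$$
whose constant may change between occurrences. *With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$. This property survives a union bound over polynomially many events.

Our subroutines may fail, and we stop any that exceeds its resource bounds. Each has a unique correct output. Until the first failure, a run therefore agrees with the *ideal run*, in which every call returns that output. So it suffices to bound each call's failure probability on its input in the ideal run. The final algorithms check their output and restart if it is wrong. Their work and time bounds thus hold both w.h.p. and in expectation.

**Memory Model:** As in [2], the cache bound counts the misses of a serialized execution in a tall ideal cache [6]. We assume that the line size satisfies $B\le n$. The algorithms do not know the cache parameters.

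**Windows:** Let $G=(V,E)$ be a DAG with $N\le n^2$ vertices, no parallel edges, real edge lengths $c$, and a given topological order. Write $d(x,y)$ for distance, with $d(x,x)=0$ and $d(x,y)=\infty$ if there is no path.

A *potential* is a function $p:V\to\mathbb R$ with $p(y)\le p(x)+c(x,y)$ on every edge. It then satisfies $p(y)\le p(x)+d(x,y)$ for all pairs. Pointwise minima and maxima of potentials are potentials. For potentials $p,q$, define
$$R(p,q)=\{(x,y):p(x)+d(x,y)<q(y)\}.$$
If $(x,y)$ belongs to such a relation, we call $x$ a *predecessor* of $y$ in it, and $y$ a *successor* of $x$.

A *window* is a triple $I=(G,a,b)$ with potentials $a\le b$. Its *live pairs* are those in $R(a,b)$. It has *width at most $k$* if every vertex has at most $k$ predecessors and at most $k$ successors in $R(a,b)$. The width is always at most $N$.

A *query* is a function $f:V\to\mathbb R\cup\{\infty\}$ with $f\ge a$. Its *answer* is
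$$z(y)=\min\{b(y),\ \min_x\,(f(x)+d(x,y))\}. \tag{3}$$
Only live pairs can bring this value below $b(y)$. We use four elementary facts.

**(F1)** The answer is a potential with $a\le z\le b$, and it is the unique solution of
$$z(y)=\min\{b(y),\ f(y),\ \min_{(x,y)\in E}(z(x)+c(x,y))\}. \tag{4}$$
To get (4), split off the last edge of a path and use $b(x)+c(x,y)\ge b(y)$. Uniqueness follows from acyclicity.

**(F2)** The window $I[U]$ induced by $U\subseteq V$ has no larger width than $I$, since distances can only increase. The *reverse* of $I$ has the reversed edges and the potentials $-b\le -a$. Its live pairs are those of $I$, reversed.

**(F3)** By (4), the restriction of $z$ to $U$ is the answer of $I[U]$ to the query
$$f_U(y)=\min\{f(y),\ \min_{(x,y)\in E,\ x\notin U}(z(x)+c(x,y))\}.$$
Here $f_U\ge a$, because $z\ge a$ and $a$ is a potential.

**(F4)** Call a path *tight* if $z(y)=z(x)+c(x,y)$ on each of its edges. For every potential $p$, the difference $z-p$ is nondecreasing along a tight path. If $z(y)<b(y)$, following (4) backwards therefore gives a tight path to $y$ from a vertex where $z=f$. Every vertex of this path forms a live pair with $y$.

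## III. Sublinear-Time Algorithms without Closures

### A. The 1D Problem

**Organization:** After recalling the closure method, we introduce hub tables (Lemmas 1 and 2). Lemma 3 shows that a hub table reduces a query to a few queries on narrower windows. Lemma 4 applies this recursively, and Theorem 1 follows. The lemmas hold for every DAG and are used again for GAP.

#### 1) The Closure Method

Recurrence (1) describes shortest paths in the DAG with an edge $(i,j)$ for each $i<j$. Galil and Park cut the vertices into intervals of size $v$. They compute all distances inside each interval with $O(v^3)$ work, and then visit the intervals in order. Taking $v=\sqrt n$ gives $O(n^2)$ work and $O(\sqrt n\log n)$ time. We keep this outline but store far fewer distances.

#### 2) Hub Tables

Fix a window $(G,a,b)$. For a potential $p$ with $a\le p\le b$ and a set $S\subseteq V$, define
$$\begin{aligned}\operatorname{up}(p,S)(y)&=\min\{b(y),\ \min_{h\in S}(p(h)+d(h,y))\},\\ \operatorname{dn}(p,S)(x)&=\max\{a(x),\ \max_{h\in S}(p(h)-d(x,h))\}.\end{aligned}$$
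By the triangle inequality both are potentials, and
$$a\le\operatorname{dn}(p,S)\le p\le\operatorname{up}(p,S)\le b.$$
A pair that is not live contributes at least $b(y)$ in the first formula and at most $a(x)$ in the second. So both functions can be computed from the values of $p$ on $S$ and the distances of the live pairs with an endpoint in $S$.

The next lemma is the standard sampling argument behind Thorup and Zwick's bunches [7] and Fineman's betweenness reduction [8].

**Lemma 1.** *Fix such a potential $p$, a set $U\subseteq V$, and $\sigma\ge\ell$. Let $S$ contain each vertex of $U$ independently with probability $\ell/\sigma$. Then w.h.p. every vertex has at most $\sigma$ predecessors from $U$ in $R(p,\operatorname{up}(p,S))$, and at most $\sigma$ successors from $U$ in $R(\operatorname{dn}(p,S),p)$.*

*Proof.* Fix $y$ and sort the vertices $x\in U$ by increasing $p(x)+d(x,y)$. The predecessors of $y$ form an initial segment of this order that avoids $S$. Such a segment is longer than $\sigma$ with probability at most $(1-\ell/\sigma)^\sigma\le e^{-\ell}$. For the successors of $x$, sort the vertices $y\in U$ by decreasing $p(y)-d(x,y)$. Take a union bound over all vertices. ∎

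Given $\sigma\ge16\ell^3$, put $\sigma_1=\sigma/(4\ell)$ and $\sigma_0=\sigma_1/(4\ell)$. Draw the following independent samples of $V$:

- $S$, at rate $\ell/\sigma_0$;
- $S'_1,\dots,S'_\ell$, each at rate $\ell/\sigma_1$;
- $S''_1,\dots,S''_\ell$, each at rate $\ell/\sigma$.

A vertex in any sample is a *hub*. Vertices are hubs independently, each with probability at most $21\ell^3/\sigma$. A *$\sigma$-table* consists of the samples and the triples $(x,y,d(x,y))$ for all live pairs with a hub endpoint. The same table serves the reverse window.

**Lemma 2.** *Let $I$ have width at most $k$, and let $16\ell^3\le\sigma\le k$. W.h.p., a $\sigma$-table has $\tilde O(Nk/\sigma)$ entries and can be built from $\tilde O(k/\sigma)$ simultaneous queries to $I$ and its reverse. The additional cost is $\tilde O(1)$ time and $\tilde O(Nk/\sigma)$ work.*

*Proof.* Let $r=\lceil126\ell^3k/\sigma\rceil$. The number of hubs among the live predecessors of a vertex has mean at most $r/6$. By the Chernoff bound it exceeds $r$ with probability at most $2^{-r}$. The same holds for successors. This gives the size bound.

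We find the entries by isolation, as in Seidel's witness algorithm [9]. Give the vertices distinct names of $O(\log n)$ bits. Draw $r\ell$ sets $T$, each containing every hub independently with probability $1/r$. For each $T$, each bit position and each bit value, take the vertices of $T$ whose names have that value in that position. Ask the query that equals $a$ on these vertices and $\infty$ elsewhere.

The answer at $y$ is below $b(y)$ exactly when one of these vertices is a live predecessor of $y$. Hence $T$ contains exactly one live predecessor $h$ of $y$ if and only if, in every bit position, exactly one of the two answers is below $b(y)$. In that case the successful bit values spell the name of $h$, and each successful answer equals $a(h)+d(h,y)$. We record $(h,y,d(h,y))$.

A live pair $(h,y)$ with $h$ a hub is isolated by a given $T$ with probability at least $\frac1r(1-\frac1r)^{r-1}\ge\frac1{3r}$. All the sets miss it with probability at most $e^{-\ell/3}$. The reverse window supplies the pairs $(x,h)$, and sorting removes duplicates. ∎

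#### 3) Narrowing a Window

**Lemma 3.** *Let $I$ have width at most $k$, and suppose that a $\sigma$-table is given, where $16\ell^3\le\sigma\le k$. Any query $f$ independent of the samples can be answered w.h.p. by $2\ell^2$ successive queries to windows of width at most $\sigma$ on induced subgraphs of $G$. The additional cost is $\tilde O(1)$ time and $\tilde O(|E|+Nk/\sigma)$ work.*

*Proof.* Let $z$ be the answer. For $U\subseteq V$ and potentials $p\le q$, say that the triple $(U,p,q)$ *holds* a path if every vertex $x$ of the path lies in $U$ and satisfies $p(x)\le z(x)<q(x)$. A sequence of triples *covers* a path if the path splits into consecutive, possibly empty, pieces held by the triples in that order. We construct one short sequence of narrow triples that covers all the tight paths we need.

*Step 1: bracket the answer.* Compute $z(h)$ for each $h\in S$ from (3) and the table. Then compute
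$$z^-=\operatorname{dn}(z,S),\qquad z^+=\operatorname{up}(z,S),$$
so that $z^-\le z\le z^+$. Since $z$ is independent of $S$, Lemma 1 gives w.h.p.:

(∗) Every vertex has at most $\sigma_0$ successors in $R(z^-,z)$ and at most $\sigma_0$ predecessors in $R(z,z^+)$.

Condition on a sample $S$ satisfying (∗). Both relations in (∗) involve the unknown $z$. The next step replaces them by relations between known potentials.

*Step 2: bound one side.* Let $U_1=V$. For $i=1,\dots,\ell$, compute
$$\alpha_i=\operatorname{up}(z^-,S'_i\cap U_i),\qquad \beta_i=\operatorname{dn}(z^+,S'_i\cap U_i),$$
$$U_{i+1}=\{x\in U_i:\alpha_i(x)<\beta_i(x)\}.$$
Every $x\in U_{i+1}$ satisfies at least one of two conditions.

- $\alpha_i(x)<z(x)$. Since $z\le b$, some $h\in S'_i\cap U_i$ has $(h,x)\in R(z^-,z)$.
- $z(x)<\beta_i(x)$. Since $z\ge a$, some $h\in S'_i\cap U_i$ has $(x,h)\in R(z,z^+)$.

By (∗), $|U_{i+1}|\le2\sigma_0|S'_i\cap U_i|$. Given the earlier samples, the right side has expectation $2\sigma_0(\ell/\sigma_1)|U_i|=|U_i|/2$. So $U_{\ell+1}$ is empty except with probability at most $N2^{-\ell}$.

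Define the triples
$$X_i=(U_i,z^-,\alpha_i),\qquad Y_i=(U_i,\beta_i,z^+).$$
The sample $S'_i$ is independent of $U_i$ and $z^\pm$. By Lemma 1, w.h.p. each vertex has at most $\sigma_1$ predecessors from $U_i$ in $R(z^-,\alpha_i)$, and at most $\sigma_1$ successors from $U_i$ in $R(\beta_i,z^+)$. Condition on samples $S'_i$ for which these bounds hold and $U_{\ell+1}=\emptyset$.

Consider a tight path held by $(U_i,z^-,z^+)$. By (F4), its vertices with $z<\alpha_i$ form a prefix, and $X_i$ holds this prefix. Of the other vertices, those with $z\ge\beta_i$ form a suffix, and $Y_i$ holds this suffix. The remaining middle part satisfies $\alpha_i\le z<\beta_i$, so $(U_{i+1},z^-,z^+)$ holds it. By induction, the sequence
$$X_1,\dots,X_\ell,\,Y_\ell,\dots,Y_1 \tag{5}$$
covers every tight path held by $(V,z^-,z^+)$.

*Step 3: bound the other side.* We replace each triple $(U,p,q)$ of (5) by $\ell$ triples. In both cases below, $W_1=U$.

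Suppose first that the triple is some $Y_i$. For $j=1,\dots,\ell$, compute
$$q_j=\min\{q,\operatorname{up}(p,S''_j\cap W_j)\},\qquad W_{j+1}=\{y\in W_j:q_j(y)<q(y)\}.$$
Each vertex of $W_{j+1}$ is a successor in $R(p,q)$ of a vertex of $S''_j\cap W_j$. Hence $|W_{j+1}|\le\sigma_1|S''_j\cap W_j|$, which has conditional expectation $|W_j|/4$. So $W_{\ell+1}=\emptyset$ w.h.p.

Within $W_j$, each vertex has at most $\sigma_1$ successors in $R(p,q_j)$, because $q_j\le q$. By Lemma 1 it has at most $\sigma$ predecessors w.h.p.

On a tight path held by $(W_j,p,q)$, the vertices with $z<q_j$ form a prefix held by $(W_j,p,q_j)$. The others satisfy $q_j\le z<q$, so they lie in $W_{j+1}$. Thus the triples $(W_j,p,q_j)$, in increasing order of $j$, cover every tight path held by $(U,p,q)$.

Suppose next that the triple is some $X_i$. Compute
$$p_j=\max\{p,\operatorname{dn}(q,S''_j\cap W_j)\},\qquad W_{j+1}=\{x\in W_j:p_j(x)>p(x)\}.$$
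Now each vertex of $W_{j+1}$ is a predecessor in $R(p,q)$ of a vertex of $S''_j\cap W_j$. So again $W_{\ell+1}=\emptyset$ w.h.p. Within $W_j$, each vertex has at most $\sigma_1$ predecessors in $R(p_j,q)$ and, by Lemma 1, w.h.p. at most $\sigma$ successors.

On a tight path held by $(W_j,p,q)$, the vertices with $z\ge p_j$ form a suffix held by $(W_j,p_j,q)$. The others satisfy $p\le z<p_j$, so they lie in $W_{j+1}$. Here we list the triples $(W_j,p_j,q)$ in decreasing order of $j$.

We now have $2\ell^2$ triples that cover every tight path held by $(V,z^-,z^+)$. Each of them, say $(W,p,q)$, has $p\le q$. Distances in $G[W]$ are at least those in $G$, so $(G[W],p,q)$ is a window of width at most $\sigma$.

*Step 4: evaluate.* Start with $F=\min\{f,z^+\}$. For each triple $(W,p,q)$ in order:

1. Relax all edges of $G$ once, replacing $F(y)$ by $\min\{F(y),\min_{(x,y)\in E}(F(x)+c(x,y))\}$.
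2. Obtain the answer $z'$ of $(G[W],p,q)$ to the query $\max\{F,p\}$.
3. For each $y\in W$ with $z'(y)<q(y)$, replace $F(y)$ by $\min\{F(y),z'(y)\}$.

Every new value at $y$ is at least $F(x)+d(x,y)$ for some $x$. Since $z$ is a potential, $F\ge z$ throughout.

If $z(y)=z^+(y)$, then $F(y)$ is correct from the start. Otherwise $z(y)<z^+(y)\le b(y)$, and (F4) gives a tight path to $y$ from a vertex where $z=f$. Also by (F4), $z<z^+$ on the whole path. So our sequence covers the path.

We show by induction that each piece is correct once its triple $(W,p,q)$ has been processed. Let $x$ be the first vertex of a nonempty piece. Either $x$ starts the path, or the vertex before it is already correct. In both cases $F(x)=z(x)\ge p(x)$ after the relaxation. Every vertex $x'$ of the piece is reached from $x$ by a tight path inside $W$. Hence $z'(x')\le z(x')<q(x')$, and $F(x')$ becomes $z(x')$. At the end, therefore, $F=z$.

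Apart from the $2\ell^2$ queries, the algorithm makes $O(\ell^2)$ parallel passes over the table, the vertices and the edges. ∎

#### 4) Subpolynomial-Time Algorithm

**Lemma 4.** *Let $I$ have width at most $k$, where $1\le k\le n^2$.*

*(a) A query can be answered w.h.p. in $\Lambda$ time and $(|E|+Nk)\Lambda$ work.*

*(b) Given a $\sigma$-table with $16\ell^3\le\sigma\le k$, a query independent of its samples can be answered w.h.p. in $\Lambda$ time and $(|E|+Nk/\sigma+N\sigma)\Lambda$ work.*

*Proof.* Part (b) follows from (a) and Lemma 3, so we prove (a).

First delete every edge with $a(x)+c(x,y)\ge b(y)$. By (4) this changes no answer, and it does not increase the width. Each remaining edge is a live pair, so all in-degrees and out-degrees are at most $k$. Let $T(k)$ and $N\cdot A(k)$ bound the time and work needed after this deletion. Put $t=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$.

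If $k\le16\ell^3t$, start from $\min\{f,b\}$ and relax all edges $\lceil k\rceil$ times. This is correct because the tight paths of (F4) have at most $k$ vertices. In this case $T(k)=\tilde O(t)$ and $A(k)=\tilde O(kt)$.

Otherwise let $\sigma=k/t$. Halve the topological order repeatedly, obtaining a balanced binary tree of vertex sets $U$. Each $I[U]$ has width at most $k$ and at most $k|U|$ edges. We build a $\sigma$-table for every internal node, bottom up and with independent samples. Nodes on one level are treated in parallel.

By Lemma 2, the table of $U$ needs $\tilde O(t)$ simultaneous queries to $I[U]$ and its reverse. By (F3), each is answered by querying one child, relaxing the edges between the children, and querying the other child. A leaf is answered directly. Any other child already has its table, so we apply Lemma 3 and answer the resulting queries of width $k/t$ recursively. Finally we answer $f$ in the same way, from the table of the root.

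In the ideal run, the queries reaching a child depend only on random choices made at its parent. They are therefore independent of the child's samples, as Lemma 3 requires. Recursive calls use fresh randomness.

The tree has $O(\log n)$ levels, and the sets on each level are disjoint. Hence, for some $L=\log^{O(1)}n$,
$$T(k)\le L\,(1+T(k/t)),\qquad A(k)\le Lt\,(k+A(k/t)).$$
The second inequality can be written as
$$\frac{A(k)}k\le L\left(t+\frac{A(k/t)}{k/t}\right).$$
The recursion has depth $J\le\log_t n^2=O(\sqrt{\log n/\log\log n})$. So both $T(k)$ and $A(k)/k$ are at most $tL^{O(J+1)}=\Lambda$. There are polynomially many calls, and all of them succeed w.h.p. ∎

**Theorem 1.** *A Las Vegas algorithm solves the 1D recurrence (1), for arbitrary real costs, in $n^{o(1)}$ time and $O(n^2)$ work w.h.p.*

*Proof.* Let $C\ge1$ bound the absolute values of the costs. Give edge $(i,j)$ the nonnegative length $w(i,j)+C(j-i)$. The constants $a=0$ and $b=4nC$ are then potentials. Let $f$ be $0$ at vertex $0$ and $\infty$ elsewhere. The answer is $z(j)=D[j]-D[0]+Cj$.

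Cut the vertices into intervals of size $v$, each of which has width at most $v$. Solve the intervals in order by (F3) and Lemma 4(a). This takes $(n/v)\Lambda$ time and $O(n^2)+nv\Lambda$ work. Choose $v=\lceil n/\Lambda\rceil$, with the $\Lambda$ of this work bound. Checking (1) takes $O(\log n)$ time and $O(n^2)$ work. ∎

**Discussions:** Lemma 4(a) builds its tables by recursion on the width. Lemma 2, however, accepts any way of answering queries, and a table does not depend on the query that it will later serve. For GAP we build the tables of all blocks at once, by a slower method that uses much less work.

### B. The GAP Problem

**Organization:** We express (2) as a query and describe the block sweep used by earlier algorithms (Lemma 5). Two sweeps give the main result, Theorem 2. A cheaper sweep (Lemma 7) then gives Theorem 3.

#### 1) The Block Sweep

Make each cell a vertex, with one incoming edge for each term of (2). Let $C\ge1$ bound the absolute values of the $O(n^2)$ costs. To the cost of an edge from $(i,j)$ to $(i',j')$, add $C(i'-i+j'-j)$. All lengths are now nonnegative, and every path is shorter than $K=4nC$.

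Take $a=0$ and $b=K$, and let $f$ be $0$ at the origin and $\infty$ elsewhere. The answer is
$$z(i,j)=D[i,j]+C(i+j).$$
A square of side $v$ induces a window with $v^2$ vertices, $O(v^3)$ edges and width at most $v^2$.

**Lemma 5.** *Partition a square of side $L$ into tiles of side $u$. Suppose that a query to a tile or its reverse takes $\Lambda$ time and $\mu$ work per cell. Then a query to the square or its reverse takes $(L/u)\Lambda$ time and $O(L)+\mu$ work per cell.*

*Proof.* Every edge between different tiles leads to a later antidiagonal of tiles. Visit the $2L/u-1$ antidiagonals in order, treating the tiles of each in parallel. For each tile $U$, compute $f_U$ as in (F3) and query the tile. Computing $f_U$ takes $O(\log n)$ time and $O(L)$ work per cell. For the reverse window, use the opposite order. ∎

The algorithms of [1], [2] answer tile queries with closures. The closure of a tile of side $v$ has $\Theta(v^4)$ entries, so merely reading all the closures takes $\Theta(n^2v^2)$ work. Within cubic work this forces $v=O(\sqrt n)$, which leaves $\Omega(\sqrt n)$ antidiagonals. Our tables have $\tilde O(v^{5/2})$ entries and allow $v=n^{2/3-o(1)}$.

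#### 2) Cubic-Work GAP Algorithm

**Theorem 2.** *A Las Vegas algorithm solves the GAP recurrence (2), for arbitrary real costs, in*
$$n^{1/3}\cdot2^{O(\sqrt{\log n\,\log\log n})}$$
*time, $O(n^3)$ work and $O(n^{8/3})$ space w.h.p. For $B\le n$, it incurs $O(n^3/B)$ cache misses w.h.p.*

*Proof.* Let $u$ be a power of two with $n^{1/4}\le u\le n^{1/3}$, to be fixed below. Put $v=u^2$ and $\sigma=u^3$. Cut the DP table into blocks of side $v$. Each block has width at most $k=u^4$.

*Phase 1: build a $\sigma$-table for every block, all in parallel.* By Lemma 2, each block needs $\tilde O(k/\sigma)=\tilde O(u)$ simultaneous queries. Answer each by Lemma 5, with tiles of side $u$. A tile has width at most $u^2$, so Lemma 4(a) gives $\mu=u^2\Lambda$. The phase takes $(v/u)\Lambda=u\Lambda$ time. Its work per cell is
$$\tilde O(u)\cdot(v+u^2\Lambda)=u^3\Lambda.$$

*Phase 2: sweep the whole DP table.* Apply Lemma 5 with the blocks as tiles, and answer each block's query by Lemma 4(b). In the ideal run this query is determined by the input, so it is independent of the samples. Here
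$$\mu=(v+k/\sigma+\sigma)\Lambda=u^3\Lambda.$$
The phase takes $(n/u^2)\Lambda$ time and $O(n)+u^3\Lambda$ work per cell.

*The check.* Verify (4), one antidiagonal of blocks at a time. By (F1) this certifies the output.

Since $u\le n/u^2$, the totals are
$$\text{time }(n/u^2)\Lambda,\qquad \text{work }O(n^3)+n^2u^3\Lambda. \tag{6}$$

*Space.* The subroutines keep their data in arrays compacted by sorting and prefix sums. A round of a sweep therefore needs no more temporary space than work, and later rounds reuse this space. The queries, answers and hub tables kept between rounds occupy $\tilde O(n^2u)$ words.

A round of Phase 1 has at most $n^2/u$ active cells, each taking part in $\tilde O(u)$ queries. It needs at most $P_1=n^2u^2\Lambda$ processors and words.

A round of Phase 2 has at most $nu^2$ active cells. Its block queries need at most $P_2=nu^5\Lambda$ processors and words. This includes the retained data, because $u^4\ge n$. The minima over edges between blocks, and the final check, need $O(n^2u^2)$ words per round. Since $u^3\le n$, the total space is $n^2u^2\Lambda$.

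*Cache.* Keep $z$ in both row-major and column-major order. For the edges between blocks and for the check, each cell scans one row and one column. It writes its candidates consecutively and reduces them by repeated halving. Done cell by cell in the serialized execution, this incurs $O(n^2(1+n/B))=O(n^3/B)$ misses.

For everything else we use the standard simulation of PRAM steps by sorting [10]. A step with $P$ processors and words is carried out by sorting the memory requests together with the memory cells, serving the requests by a segmented scan, and sorting back. Each layer of Batcher's sorting network [11] is a scan, so the step costs $\tilde O(1)$ time, $\tilde O(P)$ work and $\tilde O(P/B)$ misses. Phase 1 has $u\Lambda$ steps of size $P_1$, and Phase 2 has $(n/u^2)\Lambda$ steps of size $P_2$. The simulation therefore preserves (6) and incurs $n^2u^3\Lambda/B$ misses.

*Choice of $u$.* Fix $\Lambda_*=2^{O(\sqrt{\log n\log\log n})}$ that bounds all the factors $\Lambda$ above. Let $u$ be the largest power of two with $u^3\Lambda_*^2\le n$. Then $n^2u^3\Lambda_*\le n^3$ and $n^2u^2\Lambda_*\le n^{8/3}$, and the time is $n^{1/3}\Lambda$. ∎

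#### 3) Subcubic-Work GAP Algorithm

Alman and Vassilevska Williams [12] showed that the min-plus product can be computed in truly subcubic time. We use the following later, deterministic bound for real entries.

**Lemma 6** (Barouch Essayag and Zabokritskiy [5, Theorem 1.1]). *The min-plus product of two $\kappa\times\kappa$ matrices with finite real entries can be computed deterministically in $O(\kappa^{2.99306273})$ serial time. The only operations on reals are additions, subtractions and comparisons.*

In particular, the time is $O(\kappa^{3-\eta})$ for $\eta=1/150$. We apply this algorithm only to small matrices, so it need not be parallel. Choose powers of two
$$\kappa=\Theta(n^{1/20}),\qquad \lambda=\Theta(n^{\eta/100}),\qquad g=\lambda^5=\Theta(\kappa^\eta).$$

**Lemma 7.** *In Lemma 5, suppose that $u$ and $\kappa$ divide $L/g$. Then a query takes $(L/u)\Lambda+O(n^{1/5})$ time and $O(L/g)+\mu$ work per cell.*

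*Proof.* Cut the square into $g\times g$ subsquares and visit them by antidiagonals, using (F3).

Consider a subsquare with rows $H$ and columns $J$, and let $J'$ be the earlier columns of the square. The length of a horizontal edge does not depend on its row. So the horizontal edges entering the subsquare contribute the min-plus product of $z[H,J']$ with the $J'\times J$ matrix of edge lengths. All entries are finite, since $0\le z\le K$. Vertical edges are treated symmetrically, and diagonal edges directly.

Split these products into products of order $\kappa$. Over the whole square there are $O((L/\kappa)^3)$ of them. Run those of one antidiagonal in parallel, each serially by Lemma 6, and combine the results by balanced minimum trees. The total work is $O(L^3/\kappa^\eta)=O(L^3/g)$. The total time is $O(g\kappa^3)=O(n^{1/5})$.

Answer each subsquare by Lemma 5. This costs $O(L/g)+\mu$ work per cell, and $(L/u)\Lambda$ time over all antidiagonals. The reverse window is handled in the same way. ∎

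**Theorem 3.** *Let $\varepsilon=1/16000$. A Las Vegas algorithm solves the GAP recurrence (2), for arbitrary real costs, in $O(n^{1/3-\varepsilon})$ time and $O(n^{3-\varepsilon})$ work w.h.p.*

*Proof.* Choose powers of two
$$v=\Theta(n^{2/3}\lambda),\qquad u=\Theta(n^{1/3}\lambda^2),\qquad \sigma=\Theta(n/\lambda).$$
Cut the DP table into blocks of side $v$, and cut the blocks into tiles of side $u$. All estimates below use $\lambda=O(n^{1/100})$. In particular $\kappa\le u\le v/g$ and $v\le n/g$, so Lemma 7 applies at both scales.

*Phase 0.* Build a $u^{3/2}$-table for every tile, by Lemmas 2 and 4(a). Each tile needs $\tilde O(u^{1/2})$ queries, each costing $u^2\Lambda$ work per cell. The phase takes $\Lambda$ time, and its work per cell is
$$u^{5/2}\Lambda=n^{5/6}\lambda^5\Lambda\le(n/\lambda)\Lambda.$$
By Lemma 4(b), a tile query now costs $u^{3/2}\Lambda$ work per cell.

*Phase 1.* Build a $\sigma$-table for every block. Each block needs $\tilde O(v^2/\sigma)=\tilde O(n^{1/3}\lambda^3)$ queries. By Lemma 7, the work per cell of each query is
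$$(v/g+u^{3/2})\Lambda=(n^{2/3}\lambda^{-4}+n^{1/2}\lambda^3)\Lambda=n^{2/3}\lambda^{-4}\Lambda.$$
In the ideal run, the tile queries depend only on the block's random choices, so they are independent of the tiles' samples. The phase takes $(n/\lambda)\Lambda$ work per cell and $(v/u)\Lambda+O(n^{1/5})$ time.

*Phase 2.* Sweep the whole DP table by Lemma 7, answering the blocks by Lemma 4(b). The work per cell is
$$O(n/g)+(v+v^2/\sigma+\sigma)\Lambda=(n/\lambda)\Lambda.$$
The time is $(n/v)\Lambda+O(n^{1/5})$.

*The check.* Verify that $0\le z\le K$ and that (4) holds. The horizontal and vertical minima are two min-plus products of order $n$. In them we give missing edges the length $K$, which does not affect (4). Split as in Lemma 7, these products take $O(n^3/g)$ work and $O(\kappa^3)$ time.

Both $v/u$ and $n/v$ are $\Theta(n^{1/3}/\lambda)$. So the total time is $n^{1/3}\Lambda/\lambda$, and the total work is $n^3\Lambda/\lambda$. The theorem follows because $\lambda=\Theta(n^{1/15000})$ and $\Lambda=n^{o(1)}$. ∎

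**Discussions:** The exponent $1/3$ comes from balancing two costs. Ignoring factors $\Lambda$, a block of side $v$ with $r$ hubs costs $rv$ work per cell to prepare and $v^2/r$ work per cell to query. Both fit the budget of $n$ per cell when $r=n^{1/3}$ and $v=n^{2/3}$. The further gain in Theorem 3 is small, and we have not optimized it. It shows that neither the exponent $1/3$ nor cubic work is a barrier.

## IV. Conclusion and Related Works

**Concluding Remarks:** A block of a DP table can be prepared for unknown inputs without computing its closure. Distances to and from sampled cells bracket the answer, and what remains is a few queries on narrow windows. For GAP with real costs and cubic work, this lowers the time exponent from $3/4$ to $1/3$, using randomization.

**Open Problems:** Can the randomness be removed? Is $n^{o(1)}$ time possible for GAP with $O(n^3)$ work? Tang [2] also asked whether sublinear time is compatible with the space and cache bounds of the best serial algorithms. We reduce the space but do not settle that question.

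**Related Works:** Chowdhury and Ramachandran [13] gave a cache-oblivious GAP algorithm, and Blelloch and Gu [14] improved its cache bound. Both use less space and cache than our algorithm, but neither runs in sublinear time. Ding, Gu and Sun [15] parallelize GAP for convex or concave costs.

Several ingredients of our proofs come from the shortest-path literature. Sampled hubs go back to Ullman and Yannakakis [16]. Fineman [8] used distances to and from sampled vertices to find a potential under which few vertices lie between any pair. Li, Li, Rao and Zhang [17] made that reduction recursive and combined it with balanced forward and backward searches. The last two papers concern serial algorithms for negative lengths, and they inspired Steps 1 and 2 of Lemma 3.

Short lists of nearby vertices, and the separate treatment of vertices that occur in many lists, are used by Karczmarz, Nadara and Sokołowski [18] and by Hair, Li, Li and Zhang [19]. For nonnegative real lengths, the latter obtain $N^{1+o(1)}t^2+m^{1+o(1)}$ work and $\tilde O(N/t)$ time. On the GAP graph with nearly cubic work, this time is about $n^{3/2}$. Splitting a path into a prefix, a suffix and one surviving middle part also occurs in the hopset analysis of [3]. For reachability, Kogan and Parter [20] achieve polylogarithmic time with less work than transitive closure.

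## References

[1] Z. Galil and K. Park. Parallel algorithms for dynamic programming recurrences with more than O(1) dependency. *J. Parallel Distrib. Comput.* 21(2), 1994.

[2] Y. Tang. Nested dataflow algorithms for dynamic programming recurrences with more than O(1) dependency. arXiv:1911.05333, 2019.

[3] G. Hoppenworth, G. Z. Li, S. Mahabadi and J. Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061, 2026.

[4] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[5] I. Barouch Essayag and A. L. Zabokritskiy. Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.

[6] M. Frigo, C. E. Leiserson, H. Prokop and S. Ramachandran. Cache-oblivious algorithms. *ACM Trans. Algorithms* 8(1), 2012.

[7] M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM* 52(1), 2005.

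[8] J. T. Fineman. Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. *STOC*, 2024.

[9] R. Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. *J. Comput. Syst. Sci.* 51(3), 1995.

[10] Y.-J. Chiang, M. T. Goodrich, E. F. Grove, R. Tamassia, D. E. Vengroff and J. S. Vitter. External-memory graph algorithms. *SODA*, 1995.

[11] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[12] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[13] R. A. Chowdhury and V. Ramachandran. Cache-oblivious dynamic programming. *SODA*, 2006.

[14] G. E. Blelloch and Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330, 2018.

[15] X. Ding, Y. Gu and Y. Sun. Parallel and (nearly) work-efficient dynamic programming. *SPAA*, 2024.

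[16] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20(1), 1991.

[17] G. Z. Li, J. Li, S. Rao and J. Zhang. Shortcutting for negative-weight shortest path. arXiv:2511.12714, 2025.

[18] A. Karczmarz, W. Nadara and M. Sokołowski. Strongly polynomial parallel work-depth tradeoffs for directed SSSP. *SODA*, 2026.

[19] I. M. Hair, G. Z. Li, J. Li and J. Zhang. Improved strongly polynomial work-span tradeoffs for directed single source shortest paths. arXiv:2607.19342, 2026.

[20] S. Kogan and M. Parter. $\tilde O(1)$-depth parallel reachability faster than transitive closure. arXiv:2608.13231, 2026.
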